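# A SHORT PROOF OF TWO APPROXIMATION THEOREMS FOR THE MAXIMUM BUDGET ALLOCATION UNDER KNAPSACK CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** In the knapsack version of the maximum budget allocation problem, an item can be shared by any agents whose lengths fit in its capacity, and each agent pays the sum of their bids, up to a budget. Let $r\le 1$ be the largest ratio of a bid to the bidder's budget. For the offline problem, Fukunaga (2021) obtained a $(1-r)$-approximation in polynomial time when capacities may be exceeded by a factor of 2, and a feasible $1/3\cdot(1-r/4)$-approximation in pseudo-polynomial time. We derive both theorems from one short argument: enlarge the budgets by the factor $1+r$, solve one linear program, and round an extreme point using Hall's theorem. The argument improves the two ratios to $1/(1+r)$ and $1/(2(1+r))$, respectively, and both algorithms run in polynomial time on rational input.

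**Keywords:** Combinatorial optimization, budget allocation problem, knapsack constraint, LP rounding, Hall's theorem

## 1. Introduction

In the *maximum budget allocation (MBA) problem*, a seller distributes items among agents. An agent pays the total of their bids for the items received, or their budget if that is smaller, and the seller wants the largest revenue. In the *knapsack MBA problem*, agents also have lengths and items have capacities, and an item can go to several agents as long as they fit in it together. Sumita et al. [12] proposed this model for video advertising, where an item is a viewer with a limited amount of time.

Let $r\in[0,1]$ be the largest bid-to-budget ratio. Fukunaga [4] proved two main theorems for the offline problem:

- There is a polynomial bicriteria $(1-r,2)$-approximation algorithm, that is, one that earns at least $1-r$ times the optimal feasible revenue and uses at most twice the capacity of each item [4, Theorem 3.1].
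- There is a pseudo-polynomial $1/3\cdot(1-r/4)$-approximation algorithm that respects all capacities [4, Theorem 4.1].

The two proofs are independent. The first eliminates cycles from a linear programming (LP) solution, distinguishes three cases in the resulting forest, and tracks the loss over a sequence of LPs. The second uses a time-indexed LP, a probabilistic lemma on buckets from Kalaitzis et al. [7], and a convex decomposition into constrained matchings.

This paper gives a single proof of both theorems that needs none of these steps. It yields the following slightly stronger results for every $r\in[0,1]$:

- A polynomial bicriteria $(1/(1+r),2)$-approximation algorithm (Theorem 3.1).
- A polynomial $1/(2(1+r))$-approximation algorithm that respects all capacities (Theorem 4.1).

The proof rests on two observations. First, at an extreme point of the natural LP, each fractional variable can be matched to its own tight constraint. We round the variable up if that constraint belongs to an item, and down if it belongs to an agent. Thus an item takes at most one extra agent, and only a tight agent can lose a bid. Second, if the LP is written with budgets enlarged by the factor $1+r$, then a tight agent who loses one bid still pays their whole true budget.

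Section 2 fixes the notation and reviews earlier work. Section 3 proves the bicriteria result, and Section 4 deduces the feasible one. Section 5 contains closing remarks.

## 2. Preliminaries

### 2.1. Problem definition

An instance consists of a set $N$ of agents and a set $M$ of items. Agent $i$ has a budget $B_i$, a length $l_i$, and a bid $b_{ij}$ for each item $j$. Item $j$ has a capacity $L_j$. All these numbers are non-negative rationals written in binary. Deleting agents of zero budget and lowering each bid to at most the bidder's budget changes no revenue. Hence we assume $B_i>0$ and, as in [4], $b_{ij}\le B_i$. Then $r:=\max_{i,j}b_{ij}/B_i$ lies in $[0,1]$.

Agent $i$ can receive item $j$ only if $l_i\le L_j$, so we work in the bipartite graph on $N\cup M$ with edge set $E=\{ij \mid i\in N,\ j\in M,\ l_i\le L_j\}$. An *allocation* is a set $F\subseteq E$. Its *load* on item $j$ is $\sum_{i:ij\in F}l_i$, and it is *feasible* if this load is at most $L_j$ for every $j$. Its *revenue* is

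$$f(F)=\sum_{i\in N}\min\Big\{B_i,\ \sum_{j:ij\in F}b_{ij}\Big\}.$$

We write OPT for the largest revenue of a feasible allocation. An *$(\alpha,\beta)$-approximation algorithm* returns an allocation whose revenue is at least $\alpha\,\mathrm{OPT}$ and whose load on each item $j$ is at most $\beta L_j$. When $\beta=1$, we call it an *$\alpha$-approximation algorithm*.

We use only two standard facts.

- An optimal extreme point of a rational LP whose feasible region is a non-empty polytope can be computed in polynomial time [10].
- (Hall's theorem [6].) Finitely many finite sets have distinct representatives if, for every $k$, any $k$ of them together contain at least $k$ elements. The representatives can be found in polynomial time by bipartite matching.

### 2.2. Related problems

Unit lengths and capacities give the ordinary MBA problem. Its natural LP relaxation was studied by Andelman and Mansour [1], and was rounded with ratio $1-r/4$ by Chakrabarty and Goel [2] and by Srinivasan [11]. Sumita et al. [12] gave an online algorithm for the knapsack MBA problem with ratio $(1-r)(1-(1+r)^{-1/r})$. Pan and Goemans [9] recently gave bicriteria algorithms for demand matching, which also has a knapsack constraint at every vertex but has a linear objective.

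The ingredients of our proof have clear precedents. Rounding an extreme point through a matching in its fractional support is the method of Lenstra, Shmoys and Tardos [8] for scheduling unrelated machines. Counting fractional edges against tight constraints is also the starting point of [2] and of [4, Lemma 3.1]. Splitting an overloaded allocation into two feasible ones is a standard knapsack argument, used in [4, Corollary 3.1]. Our contribution is to combine the matching with enlarged budgets, so that one rounding step proves both theorems of [4].

If only a feasible allocation is wanted, there is another route, which is not discussed in [4]. The locally greedy algorithm of Fisher, Nemhauser and Wolsey [3] can process the items one at a time, solving for each a knapsack problem in which bids are capped by the remaining budgets. Its known analysis, extended to approximate oracles by Goundan and Schulz [5], gives ratio $1/2$ in pseudo-polynomial time and $1/2-\varepsilon$ in polynomial time. We therefore do not claim that the ratio in Theorem 4.1 is the best available. That route does not give the bicriteria theorem, whose ratio tends to 1 as $r\to0$, and we do not use it.

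## 3. Polynomial Bicriteria $(1/(1+r),2)$-Approximation Algorithm

Consider the following LP, in which every budget is enlarged by the factor $1+r$.

$$\begin{array}{lll}
\text{maximize} & \sum_{ij\in E}b_{ij}x_{ij} & \\
\text{subject to} & \sum_{j:ij\in E}b_{ij}x_{ij}\le (1+r)B_i & \forall i\in N,\\
& \sum_{i:ij\in E}l_ix_{ij}\le L_j & \forall j\in M,\\
& 0\le x_{ij}\le 1 & \forall ij\in E.
\end{array}\tag{3.1}$$

Its optimal value is at least OPT. Indeed, take the characteristic vector of an optimal allocation. For each agent $i$ whose allocated bids exceed $B_i$ in total, scale down the variables of $i$ until $\sum_j b_{ij}x_{ij}=B_i$. The result is feasible for (3.1) and has value OPT.

Each vertex in $N\cup M$ has one constraint in (3.1). Given a solution $x$, we call the vertex *tight* if its constraint is an equality, and we call an edge $e$ *fractional* if $0<x_e<1$.

**Lemma 3.1.** *At an extreme point $x$ of (3.1), each fractional edge can be matched to one of its tight endpoints so that no two edges are matched to the same vertex.*

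*Proof.* Otherwise, by Hall's theorem, some set $D$ of fractional edges has fewer than $|D|$ tight endpoints in total. Setting the left-hand sides of the constraints of these endpoints to zero gives fewer than $|D|$ homogeneous linear equations. They have a solution $z\ne0$ supported on $D$. No other tight vertex meets $D$, and $0<x_e<1$ for all $e\in D$. Hence both $x+\varepsilon z$ and $x-\varepsilon z$ are feasible for small $\varepsilon>0$, which is impossible at an extreme point. □

> **Algorithm 1:** Rounding by a matching
>
> 1. Compute an optimal extreme point $x$ of (3.1).
> 2. Match the fractional edges to tight endpoints as in Lemma 3.1.
> 3. Let $F_1=\{e\in E\mid x_e=1\}$, and let $F_2$ be the set of fractional edges matched to items.
> 4. Output $F=F_1\cup F_2$.

**Theorem 3.1.** *Algorithm 1 runs in polynomial time, both $F_1$ and $F_2$ are feasible, and $f(F)\ge \mathrm{OPT}/(1+r)$. Consequently it is a $(1/(1+r),2)$-approximation algorithm, and in particular a $(1-r,2)$-approximation algorithm.*

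*Proof.* The algorithm solves one LP and one bipartite matching problem, so it is polynomial. The set $F_1$ is feasible because $x$ satisfies the capacity constraints. The set $F_2$ is feasible because it has at most one edge $ij$ at each item $j$, and $l_i\le L_j$ for $ij\in E$. Thus the load of $F$ on $j$ is at most $2L_j$.

Fix an agent $i$, and put $p_i=\sum_{j:ij\in E}b_{ij}x_{ij}$. Every edge $ij$ with $x_{ij}>0$ belongs to $F$, except for the edge matched to $i$, if there is one.

- If no edge is matched to $i$, then the bids of $i$ in $F$ total at least $p_i$.
- If an edge is matched to $i$, then $i$ is tight and the missing bid is at most $rB_i$. So the bids of $i$ in $F$ total at least $(1+r)B_i-rB_i=B_i$.

In both cases $i$ pays at least $\min\{p_i,B_i\}$. This is at least $p_i/(1+r)$, because $p_i\le(1+r)B_i$. Summing over the agents gives

$$f(F)\ \ge\ \frac{1}{1+r}\sum_{i\in N}p_i\ \ge\ \frac{\mathrm{OPT}}{1+r}.$$

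Finally, $1/(1+r)\ge 1-r$. □

This proves the first theorem of [4]. With the original budgets in (3.1), the same rounding would give the ratio $1-r$, which vanishes at $r=1$. Enlarging the budgets keeps the ratio at least $1/2$, and this is what allows the second theorem to follow from the first.

## 4. Polynomial $1/(2(1+r))$-Approximation Algorithm

The second algorithm runs Algorithm 1 and returns whichever of $F_1$ and $F_2$ has the larger revenue.

**Theorem 4.1.** *This is a polynomial $1/(2(1+r))$-approximation algorithm, and in particular a $1/3\cdot(1-r/4)$-approximation algorithm.*

*Proof.* Both sets are feasible by Theorem 3.1. Since $\min\{B,s\}+\min\{B,t\}\ge\min\{B,s+t\}$ for $B,s,t\ge0$, we have $f(F_1)+f(F_2)\ge f(F)\ge\mathrm{OPT}/(1+r)$. The better set therefore earns at least $\mathrm{OPT}/(2(1+r))$. Moreover, for $0\le r\le1$,

$$\frac{1}{2(1+r)}-\frac13\Big(1-\frac r4\Big)=\frac{(1-r)(2-r)}{12(1+r)}\ \ge\ 0.\qquad\square$$

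This proves the second theorem of [4], with polynomial in place of pseudo-polynomial running time.

## 5. Conclusion

Both approximation theorems of [4] follow from one LP with enlarged budgets and one application of Hall's theorem. The proofs bound the revenue in terms of the optimal value of (3.1), which is at least that of the LP with the original budgets. Hence both guarantees also hold relative to the latter LP, which recovers [4, Corollary 3.1] as well. The question raised in [4] about the integrality gap of the configuration LP is not addressed here.
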